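\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Cfix}{C_{\mathrm{fix}}}
\newcommand{\Cbi}{C_{\mathrm{bi}}}
\newcommand{\Cpoly}{C_{\mathrm{poly}}}
\newcommand{\Ccross}{C_{\mathrm{cross}}}

\title{Attention pooling attains the retrieval capacity\\ of compressed embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a query graph can be searched using embeddings of short texts. In the large-vocabulary limit of the AttEST model of Dippel et al., each token of a query is either a noisy copy of a latent product vector or pure noise. For queries of $k$ tokens in dimension $d\gg k$, we determine the exact exponent $C$ such that a linked query can be found among $e^{Ck}$ candidates. We do so for fixed pooling weights, bi-encoders, poly-encoders and cross-encoders. The four exponents are strictly increasing as soon as some tokens can be noise.

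Among all embeddings of $o(kd)$ bits, however they are computed and scored, a single attention-pooled vector is optimal. If both queries are compressed, the dot product is an optimal score. The same vector minimizes the negative-sampling loss, to leading order, among embeddings of any dimension with squared norm $o(d)$. We also prove a non-asymptotic sufficiency theorem for multi-head attention pooling that holds in every isotropic Gaussian mixture model of a pair of texts.
\end{abstract}

\section{Introduction}
Link prediction on a large graph of texts is usually done by search. Each text is reduced to an embedding, and a new node is attached to the stored nodes that score highest against it. The designer has to decide how much of each text to keep. The options include one weighted average of its token vectors, several vectors, or the whole text, to be read jointly with the new node~\cite{colbert,humeau}.

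Dippel et al.~\cite{dippel} studied this problem for search queries, two of which are linked when they lead to the same product. They found that an attention-weighted average of trigram vectors works well. To explain this they introduced a generative model, AttEST, and derived their loss from the mutual information between linked queries. They also observed that the trained weights track those of the best linear unbiased estimator (BLUE) of the product.

That explanation compares one weighted average with another. It leaves open whether averaging is the right thing to do. In the query ``charger for my new phone'', some tokens describe the product and others are filler, and an encoder cannot be sure which are which. An average commits to one guess. A deep encoder with a larger output could preserve the uncertainty and let the scoring function resolve it. We determine exactly what this can gain.

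\textbf{Our results}
We measure a class of architectures by its \emph{retrieval capacity}, the exponent of the largest number of candidates among which it can find a linked query. Theorem~\ref{thm:main} gives the capacity of four classes in the AttEST model, each with a matching strong converse. A query consists of $kd$ real numbers, and we show that \emph{no embedding of $o(kd)$ bits has a larger capacity than one attention-pooled vector}. The optimal weight of a token is its spread parameter times the posterior probability that it is relevant. The same vector maximizes the mutual information between linked embeddings, which is the objective proposed in~\cite{dippel}.

The formulas locate the range in which the BLUE explanation is complete (Corollary~\ref{cor:order}). With $N$ candidates, the BLUE weights match even a cross-encoder as $(\log N)/k\to0$. At any positive ratio, weights that depend on the other tokens do strictly better, and uncompressed queries do better still.

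Two further results show that the role of attention does not depend on the details of this setting. Theorem~\ref{thm:suff} is a non-asymptotic statement that allows arbitrary correlations between tokens. Theorem~\ref{thm:loss} replaces the bound on bits by a bound on norms, and finds the optimal value of the negative-sampling loss over all encoders and all embedding dimensions.

\textbf{Related work}
AttEST builds on the RAND-WALK model~\cite{arora}. The low-rank formula for point-wise mutual information (PMI) in~\cite{dippel} is obtained after discarding the noise component of the mixture. We keep that component, and it is the source of every gap between our four capacities. Attention has been related to Bayes-optimal prediction in other latent models~\cite{marion,smart}. Those works concern prediction from one sequence, with no constraint on storage.

Recent work bounds the dimension that single-vector retrieval needs in order to realize a prescribed relevance pattern or similarity~\cite{weller,bangachev,jayaram}. Agarwal et al.~\cite{agarwal} give an exponential separation from multi-vector retrieval. These are statements about representing given or constructed instances. Ours concern typical instances of a generative model and have exact constants, and our storage bounds allow arbitrary scoring functions.

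Mutual information was identified as the capacity of uncompressed search in~\cite{willems}. Storage constraints were added, for memoryless sources, in~\cite{westover,tuncel}. For a Gaussian pair with known covariance, the best compression keeps the canonical directions~\cite{chechik}. Our sources are Gaussian only given a hidden covariance, which the encoder cannot determine.

Several tools come from elsewhere. Transport inequalities were used for converses in~\cite{marton,pw}, and the passage from information density to capacity follows~\cite{vh}. Lemma~\ref{lem:free} is a version of the replica formula for rank-one matrix estimation~\cite{barbier,lm}, which was extended to diverging aspect ratios in~\cite{mw}. We need position-dependent priors and side information, so we include a proof, adapted from~\cite{ek}. Splitting a covariance by a weak Gaussian observation is due to~\cite{eldan,em}.

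\section{Capacity results}
In AttEST, the $i$-th token of a query for the product $p$ is drawn from a Gaussian vocabulary. With probability $\alpha_i$ the draw is tilted by $\exp(\beta_i\ip{t,p})$, and otherwise it is uniform. We work with the limit of infinite vocabulary, in which the token has law
\[
\alpha_i\,\NN(\beta_ip,I_d)+(1-\alpha_i)\,\NN(0,I_d).
\]
We give all queries the same length $k$, and we draw $p$ from $\NN(0,I_d/d)$ in place of the unit sphere. Let $\alpha_i=\alpha(i/k)$ and $\beta_i=\beta\,\phi(i/k)$ for fixed continuous profiles $\alpha,\phi:[0,1]\to(0,1]$.

Put $g=\sqrt d\,p$ and $\theta=\beta^2/d$. Let the \emph{amplitude} $a_i$ equal $\phi(i/k)$ with probability $\alpha_i$ and $0$ otherwise, independently over $i$. With tokens as rows, two linked queries are the $k\times d$ matrices
\[
X=\sqrt\theta\,ag^\top+Z,\qquad Y=\sqrt\theta\,a'g^\top+Z'.
\]
Here $a'$ is a copy of $a$, the entries of $Z,Z'$ are standard Gaussian, and $g,a,a',Z,Z'$ are independent. We write $P$ for the law of $(X,Y)$ and $Q$ for the product of its marginals. All limits are taken for short texts:
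\[
k\to\infty,\qquad k/d\to0,\qquad \lambda:=k\beta^4/d=kd\theta^2\ \text{ fixed}.
\]
Thus $k\theta=\sqrt{\lambda k/d}\to0$. In this scaling a link carries a constant amount of information per token. Logarithms are natural, $\|\cdot\|$ on matrices is the operator norm, and $W_2$ is the quadratic Wasserstein distance.

\subsection{A metric for query reformulation}
An index holds $N=\lceil e^{Rk}\rceil$ independent queries $X_1,\dots,X_N$. A new query $Y$ shares its product with $X_J$, where $J$ is uniform. A \emph{scheme} consists of two measurable encoders $A,B$ and an arbitrary rule that guesses $J$ from $A(X_1),\dots,A(X_N)$ and $B(Y)$. A class of schemes has \emph{capacity} $C$ if both of the following hold.
\begin{enumerate}
\item \textbf{Achievability}: for $R<C$, some sequence of schemes in the class is correct with probability tending to $1$.
\item \textbf{Strong converse}: for $R>C$, every sequence of schemes in the class is correct with probability tending to $0$.
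\end{enumerate}
For scale, the main data set of~\cite{dippel} has about $670{,}000$ queries of at most $50$ trigrams, which corresponds to $R\approx0.27$ at $k=50$.

\subsection{Models}
Fix a storage budget $S$ with $S/d\to\infty$ and $S/(kd)\to0$.

\textbf{Fixed weights}
The encoders are $A=WX$ and $B=W'Y$, for deterministic matrices $W,W'$ with $o(k)$ rows. The vector $t_i/(\alpha_i\beta_i)$ is unbiased for $p$, with variance $(\alpha_i\beta_i)^{-2}$ in each direction orthogonal to $p$. Inverse-variance weighting therefore gives the \emph{BLUE vector} $u_0=X^\top\E a/\|X^\top\E a\|$.

\textbf{Bi-encoder}
Both $A$ and $B$ are arbitrary maps into $\{0,1\}^S$. This includes encoders of any depth that output $o(k)$ vectors of $O(d)$ bits each, with any late-interaction score.

\textbf{Poly-encoder}
The map $A$ is an arbitrary map into $\{0,1\}^S$, and $B(Y)=Y$. Only the index is compressed, as in the architecture of this name in~\cite{humeau}.

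\textbf{Cross-encoder}
Nothing is compressed: $A(X)=X$ and $B(Y)=Y$.

\medskip
Let $G=XX^\top$ be the Gram matrix of the tokens. It is sufficient for $a$. Define
\[
\bar a=\E[a\mid G],\qquad u=\frac{X^\top\bar a}{\|X^\top\bar a\|}.
\]
We call $u$ the \emph{attention vector} of $X$, and write $u'$ for that of $Y$. Up to length, $u$ is the softmax average of the tokens with scores $\log\bar a_i$. These scores depend only on positions and on inner products between tokens.

\subsection{Results}
Let $\nu_x$ give mass $\alpha(x)$ to $\phi(x)$ and the remaining mass to $0$. With $a\sim\nu_x$ and $z\sim\NN(0,1)$ independent, define
\begin{align*}
\Psi(s)&=\int_0^1\E\log\int e^{\sqrt s\,zb+sab-sb^2/2}\,\nu_x(db)\,dx,\\
F(\lambda,s)&=\max_{q\ge0}\Big\{\Psi(\lambda q+s)-\frac{\lambda q^2}{4}\Big\}.
\end{align*}
By standard identities for the Gaussian channel~\cite{guo}, $2\Psi'(s)$ is the average over $x$ of $\E[\E[a\mid\sqrt s\,a+z]^2]$, and $2\Psi''(s)$ is the average of $\E[\operatorname{Var}(a\mid\sqrt s\,a+z)^2]$. Hence $2\Psi'$ is nondecreasing, from $q_0=\int\alpha^2\phi^2$ to $q_\infty=\int\alpha\phi^2\le1$. Every maximizer satisfies $q=2\Psi'(\lambda q+s)$, and so lies in $[q_0,q_\infty]$.

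Call $\lambda$ \emph{regular} if the maximizer $q_*$ in $F(\lambda,0)$ is unique. All but countably many $\lambda>0$ are regular. Indeed, $F(\lambda,0)=\max_{r\ge0}\{\Psi(r)-r^2/(4\lambda)\}$ is convex in $1/\lambda$, and distinct maximizers give distinct subgradients.

\begin{table}[h]
\centering
\caption{Retrieval capacities, in nats per token.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Model}&\textbf{Capacity}&\textbf{Attained by}\\
\midrule
Fixed weights&$\Cfix=\lambda q_0^2/2$&BLUE vectors, dot product\\
Bi-encoder&$\Cbi=\lambda q_*^2/2$&attention vectors, dot product\\
Poly-encoder&$\Cpoly=F(\lambda,\lambda q_*)-F(\lambda,0)$&attention vector, likelihood score\\
Cross-encoder&$\Ccross=2F(2\lambda,0)-2F(\lambda,0)$&PMI\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
For every regular $\lambda$, the four classes have the capacities in Table~\ref{tab}. The bi-encoder and poly-encoder capacities are attained by storing only the attention vector, rounded to $S$ bits. In each class, the supremum of $I(A(X);B(Y))/k$ converges to the capacity.
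\end{theorem}

The capacities do not depend on $S$. Once one vector is stored accurately, further storage is of no use until it reaches the order of $kd$ bits.

\begin{corollary}\label{cor:order}
For regular $\lambda$ the following hold.
\begin{enumerate}
\item If $\alpha\equiv1$, the four capacities are equal. Otherwise $\Cfix<\Cbi<\Cpoly<\Ccross$.
\item As $\lambda\to0$, we have $\Ccross\to0$ and $\Ccross/\Cfix\to1$.
\item As $\lambda\to\infty$, we have $\Ccross/\Cbi\to1$ and $\Cbi/\Cfix\to(q_\infty/q_0)^2$. The last limit is $\alpha^{-2}$ when $\alpha$ is constant.
\item The ratio $\Ccross/\Cpoly$ is unbounded over the choice of $\alpha$ and $\lambda$.
\end{enumerate}
\end{corollary}

For example, if half of the tokens are noise and $\lambda$ is large, attention can search about $N^4$ candidates where the BLUE weights can search $N$. Item 4 uses small $\alpha$, outside the range $\alpha>1/2$ considered in~\cite{dippel}.

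\section{Attention pooling: Theoretical Results}
\subsection{Attention}
Once the Gram matrix and a few pooled vectors are known, what remains of a query is a random rotation. A short message says little about a rotation.

\begin{lemma}\label{lem:couple}
Let $0\le h<k\le d-2$. Let $X$ be a random $k\times d$ matrix of rank $k$ whose law is invariant under right multiplication by rotations. Let $W$ be an $h\times k$ matrix determined by $G=XX^\top$, let $M=WX$, and let $U$ be an $S$-bit function of $X$. There is a random rotation $O$, generated from $X$ and fresh randomness, with the following properties:
\[
MO=M,\qquad \law(XO\mid U,G,M)=\law(X\mid G,M),\qquad \E\big[\|I-O\|_F^2\mid G\big]\le\frac{6S}{d-h-2}.
\]
\end{lemma}

Call a pair $(X,Y)$ of $k\times d$ matrices an \emph{isotropic mixture} if, given a random positive definite $2k\times2k$ matrix $\Sigma$, the $d$ columns of the stacked matrix are independent $\NN(0,\Sigma)$. AttEST is the case where $\Sigma-I$ has rank at most one. The class also allows correlated noise from overlapping trigrams, dependent amplitudes, and products with many latent attributes. Apart from singular $\Sigma$, it contains every rotation-invariant model that extends consistently to all $d$~\cite{dawid}.

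Let $\rho_1,\dots,\rho_k$ be the canonical correlations between the two halves of $\Sigma$, and put
\[
\mathcal J=\frac d2\,\E\sum_j\frac{\rho_j^2}{1-\rho_j^2}.
\]
If all $\rho_j^2\le1/2$, then $\mathcal J\le2I(X;Y\mid\Sigma)$.

\begin{theorem}\label{thm:suff}
Let $(X,Y)$ be an isotropic mixture with $\mathcal J<\infty$, and let $0\le h<k\le d-2$. There are weights $W=W(G)\in\RR^{h\times k}$ such that, for every $S$ and every $S$-bit function $U$ of $X$,
\[
I(U;Y\mid G,WX)\le\frac{6S}{(h+1)(d-h-2)}\,\mathcal J .
\]
\end{theorem}

So $h$ pooled vectors and the Gram matrix are as informative as any embedding of $o(hd)$ bits, up to $o(\mathcal J)$, when $h\le d/2$. The weights may be signed, but their rows lie in the span of $h+1$ positive probability vectors. Hence $h+1$ softmax heads suffice.

\begin{proof}
Given $(\Sigma,X)$, the matrix $Y$ has mean $T_\Sigma X$ and independent Gaussian columns of covariance $C_\Sigma$, where $T_\Sigma=\Sigma_{YX}\Sigma_{XX}^{-1}$ and $C_\Sigma=\Sigma_{YY}-T_\Sigma\Sigma_{XY}$. Put $H=\E[T_\Sigma^\top C_\Sigma^{-1}T_\Sigma\mid G]$. Since $\E[G\mid\Sigma]=d\,\Sigma_{XX}$, we have $\E\tr(HG)=2\mathcal J$.

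The posterior of $\Sigma$ given $X$ depends only on $G$. So if $x$ and $\tilde x$ have the same Gram matrix, joint convexity of relative entropy gives
\[
\KL(P_{Y|X=x}\,\|\,P_{Y|X=\tilde x})\le\tfrac12\|H^{1/2}(x-\tilde x)\|_F^2 .
\]
Let the columns of $E$ be the top $h$ orthonormal eigenvectors of $H^{1/2}GH^{1/2}$. Set $W=E^\top H^{1/2}$ and take $O$ from Lemma~\ref{lem:couple}. Given $(U,G,M)$, the averages of the kernel $P_{Y|X=x}$ at $x=X$ and at $x=XO$ are $P_{Y|U,G,M}$ and $P_{Y|G,M}$. By joint convexity again,
\[
I(U;Y\mid G,M)\le\tfrac12\E\|H^{1/2}X(I-O)\|_F^2=\tfrac12\E\|(I-EE^\top)H^{1/2}X(I-O)\|_F^2 ,
\]
where the equality uses $MO=M$. The squared operator norm of $(I-EE^\top)H^{1/2}X$ is the $(h+1)$-st eigenvalue of $H^{1/2}GH^{1/2}$, which is at most $\tr(HG)/(h+1)$. The last bound of Lemma~\ref{lem:couple} completes the proof.
\end{proof}

\subsection{Limit of PMI}
We return to AttEST. Let $n\in\{k,2k\}$, $D\in\{d-1,d\}$ and $s\ge0$. Let $a\in[0,1]^n$ list the amplitudes of one or two queries, and let $\nu$ be its law. Given $a$, observe a matrix $X$ with $D$ independent columns of law $\NN(0,I+\theta aa^\top)$, and independently observe $y\sim\NN(\sqrt s\,a,I)$. The density of these observations relative to standard Gaussian noise is
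\begin{equation}\label{eq:Z}
\ZZ=\int\exp\Big(\frac{\theta\|X^\top b\|^2}{2(1+\theta\|b\|^2)}-\frac D2\log(1+\theta\|b\|^2)+\sqrt s\ip{b,y}-\frac s2\|b\|^2\Big)\,\nu(db).
\end{equation}

\begin{lemma}\label{lem:free}
Let $\lambda'=n\lambda/k$. Then $\frac1n\log\ZZ\to F(\lambda',s)$ in $L^1$. If $b$ is a sample from the posterior of $a$, the distance from $\ip{a,b}/n$ to the set of maximizers in $F(\lambda',s)$ tends to $0$ in probability.
\end{lemma}

The PMI of a pair is $\log(dP/dQ)$. It equals $\log\ZZ$ for the stacked pair minus $\log\ZZ$ for each query, all with $s=0$. Hence
\begin{equation}\label{eq:pmi}
\mathrm{PMI}(X,Y)/k\to\Ccross\quad\text{in }L^1(P).
\end{equation}

From now on $\lambda$ is regular, and we write
\[
s_*=\lambda q_*,\qquad\tau=q_*\sqrt{\lambda k/d},\qquad\zeta=\sqrt{\tau d}.
\]
Note that $\theta\zeta^2=s_*$ and $d\tau^2/2=k\Cbi$.

\begin{lemma}\label{lem:overlap}
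We have $\ip{u,g}/\zeta\to1$ in $L^r$ for every $r<\infty$, and $\ip{u,u'}/\tau\to1$ in $L^2$. The same holds for the BLUE vectors, with $q_0$ in place of $q_*$.
\end{lemma}

The next lemma is the central one. It says that no compressed embedding changes the posterior of the product once the attention vector is known.

\begin{lemma}\label{lem:key}
If $U$ is an $o(kd)$-bit function of $X$, then
\[
\theta\,\E\,W_2^2\big(\law(g\mid U,u),\,\NN(\zeta u,I)\big)\to0,\qquad\text{and}\qquad I(U;Y\mid u)=o(k).
\]
\end{lemma}

\begin{proof}[Proof sketch]
An embedding can add information only about $X^\top(a-\bar a)$. The encoder does not know $a-\bar a$, whose variance is spread over order $k$ directions. By Lemma~\ref{lem:couple}, $o(kd)$ bits describe $X$ along only $o(k)$ of them. The appendix gives the full proof, and derives Theorem~\ref{thm:main} by computing $I(u;Y)$ and $I(u;u')$.
\end{proof}

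\subsection{Loss function}
Let $\sigma$ be the sigmoid. With $N=\lceil e^{Rk}\rceil$ non-edges per edge, the population version of the loss in~\cite[Section~3.3]{dippel} for a score $\Phi(X,Y)$ is
\[
\mathcal L(\Phi)=-\E_P\log\sigma(\Phi)-N\,\E_Q\log\sigma(-\Phi).
\]
Let $\mathcal D_\Gamma$ be the set of scores $\ip{f(X),f'(Y)}-c$, where $c\in\RR$ and $f,f'$ map into any separable Hilbert space, with $\E\|f\|^2,\E\|f'\|^2\le\Gamma$. It contains every cosine score with inverse temperature at most $\Gamma$. Dimension and precision are unrestricted.

\begin{theorem}\label{thm:loss}
If $\sqrt{\lambda kd}\le\Gamma=o(d)$, then
\[
\frac1k\inf_{\Phi\in\mathcal D_\Gamma}\mathcal L(\Phi)\to(R-\Cbi)_+ .
\]
The limit is attained by $\Phi=\tau d\,\ip{u,u'}-k\Cbi-\log N$.
\end{theorem}

In contrast, the score $\mathrm{PMI}-\log N$ has loss $k(R-\Ccross)_++o(k)$, by~\eqref{eq:pmi}.

\section{Conclusion}
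Attention pooling solves the compression problem posed by link prediction in the AttEST model. The BLUE weights are its limit for weak tokens, and the gains from context and from uncompressed queries are given by one scalar variational problem.

The results have two limitations. First, they treat tokens as vectors from an unlimited vocabulary. With $m$ known tokens a query can be stored in $k\log_2m$ bits, so the storage converse cannot hold as stated; Theorem~\ref{thm:loss} is the natural statement to extend to that case. Second, they are information-theoretic. We do not show that gradient descent finds the weights $\bar a$, or that these can always be computed efficiently. The capacity at $S=\Theta(kd)$ also remains open.

\appendix
\section{Proofs}
We prove the lemmas in the order in which they were stated, then the capacity results, and then Theorem~\ref{thm:loss}.

\subsection{Attention}
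\begin{proof}[Proof of Lemma~\ref{lem:couple}]
For $n\ge3$, the group $SO(n)$ with the Frobenius metric has Ricci curvature $(n-2)/4$ \cite[Appendix~F]{agz}. By the Bakry--\'Emery criterion and the Otto--Villani theorem~\cite{ov}, every probability measure $\mu$ on it satisfies
\begin{equation}\label{eq:T2}
W_2^2(\mu,\mathrm{Haar})\le\frac8{n-2}\KL(\mu\,\|\,\mathrm{Haar}).
\end{equation}
Condition on $(G,M)$. The rotations $O$ with $MO=M$ form a copy of $SO(n)$ with $n\ge d-h$. Since $k<d$, this group acts transitively on the matrices $x$ with $xx^\top=G$ and $Wx=M$. By invariance we can write $X=X_0O_1$, where $X_0$ is determined by $(G,M)$ and $O_1$ is Haar on this group.

The average over $U$ of $\KL(\law(O_1\mid U)\,\|\,\mathrm{Haar})$ is $I(O_1;U)\le S\log2$. For each value of $U$, couple $O_1$ optimally to a Haar rotation $O_2$, and put $O=O_1^{-1}O_2$. Then $XO=X_0O_2$ has the required law, and $\|I-O\|_F=\|O_1-O_2\|_F$. Now use~\eqref{eq:T2} and $8\log2<6$.
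\end{proof}

\subsection{Limit of PMI}
\begin{proof}[Proof of Lemma~\ref{lem:free}]
Put $\eps=n\theta\to0$ and $\lambda_n=nD\theta^2\to\lambda'$, so that $D\eps^2=n\lambda_n$.

\emph{Adding one observation.} Call a draw from $\NN(0,I+\theta aa^\top)$ a \emph{column}, and a draw from $\NN(\sqrt\delta\,a,I)$ a \emph{field} of strength $\delta$. Independent fields have the same likelihood as a single field whose strength is the sum of theirs.

Consider one column, or one field with $n\delta=O(\eps^2)$. Let $L_b$ be its density relative to $\NN(0,I)$ when $a=b$, and let $\E_0$ denote expectation under $\NN(0,I)$. Then $L_b$ has the form $(1+v)^{-1/2}e^{v\xi^2/(2+2v)}$ or $e^{v\xi-v^2/2}$, where $\xi$ is standard Gaussian and $0\le v=O(\eps)$. So for each fixed $r$, uniformly in $b\in[0,1]^n$,
\[
\|L_b-1\|_{L^r}=O(\eps),\qquad\|1/L_b\|_{L^r}=O(1).
\]
By Jensen's inequality the same bounds hold for $L=\int L_b\,\mu(db)$, for any probability measure $\mu$ on $[0,1]^n$. Let $K(b,b')=\E_0L_bL_{b'}-1$. We have $|\log L|\le|L-1|\max(1,1/L)$ and
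\[
|\log L-(L-1)+\tfrac12(L-1)^2|\le|L-1|^3\max(1,1/L).
\]
H\"older's inequality therefore gives, uniformly in $a$ and $\mu$,
\begin{align}
\E_0[L_a\log L]&=\int K(a,b)\,\mu(db)-\frac12\iint K(b,b')\,\mu(db)\mu(db')+O(\eps^3),\label{eq:step}\\
\E_0[L_a\log^2L]&=O(\eps^2).\label{eq:step2}
\end{align}
For a column, $K(b,b')=(1-\theta^2\ip{b,b'}^2)^{-1/2}-1=\frac12\theta^2\ip{b,b'}^2+O(\eps^4)$. For a field, $K(b,b')=e^{\delta\ip{b,b'}}-1=\delta\ip{b,b'}+O(\eps^4)$.

\emph{Concentration.} Let $\mathcal B$ be a set of positive $\nu$-measure, which may depend on $a$. Let $\ZZ(\mathcal B)$ be the integral~\eqref{eq:Z} restricted to $\mathcal B$. View $y$ as $D$ fields of strength $s/D$. Given $a$, the $2D$ observations are independent. By~\eqref{eq:step2}, deleting one changes $\log\ZZ(\mathcal B)$ by $O(\eps)$ in $L^2$. The Efron--Stein inequality gives
\begin{equation}\label{eq:var}
\operatorname{Var}(\log\ZZ(\mathcal B)\mid a)=O(D\eps^2)=O(n).
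\end{equation}

\emph{Interpolation.} Fix $q\in[0,1]$. Let $\ZZ_j$ be the likelihood built from $y$, from $j$ columns, and from $D-j$ fields of strength $nq\theta^2$. Thus $\ZZ_D=\ZZ$. Both $\ZZ_j$ and $\ZZ_{j-1}$ arise by adding one observation to a common system. Let $b,b'$ be independent samples from the posterior of that system restricted to $\mathcal B$, and put $\varrho=\ip{a,b}/n$ and $\varrho'=\ip{b,b'}/n$. By~\eqref{eq:step},
\begin{equation}\label{eq:interp}
\E\Big[\log\frac{\ZZ_j(\mathcal B)}{\ZZ_{j-1}(\mathcal B)}\,\Big|\,a\Big]=\eps^2\,\E\Big[\frac{(\varrho-q)^2}2-\frac{(\varrho'-q)^2}4-\frac{q^2}4\,\Big|\,a\Big]+O(\eps^3).
\end{equation}
The errors sum to $O(n\eps)=o(n)$. The unrestricted $\ZZ_0$ is the likelihood of a single field of strength $\lambda_nq+s$. So $\E[\log\ZZ_0\mid a]$ is a sum of $n$ independent bounded terms, and $\frac1n\E[\log\ZZ_0\mid a]\to\Psi(\lambda'q+s)$ in $L^2$. Write $\psi(q)=\Psi(\lambda'q+s)-\lambda'q^2/4$.

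With no restriction, $\varrho$ and $\varrho'$ have the same law by Bayes' rule. Summing~\eqref{eq:interp} over $j$ and optimizing $q$ gives $\liminf\frac1n\E\log\ZZ\ge\max\psi$.

Next take $\mathcal B_q=\{b:|\ip{a,b}/n-q|\le\eta\}$, ignoring those $a$ for which it is $\nu$-null. From~\eqref{eq:var}, \eqref{eq:interp} and $\ZZ_0(\mathcal B_q)\le\ZZ_0$ we get
\begin{equation}\label{eq:fp}
\E\Big(\frac1n\log\ZZ(\mathcal B_q)-\psi(q)-\frac{\lambda'\eta^2}2\Big)_+\to0.
\end{equation}
Since $0\le\ip{a,b}/n\le1$, the sets $\mathcal B_q$ for a finite grid of values $q$ cover $[0,1]^n$. Letting $\eta\to0$ gives $\E(\frac1n\log\ZZ-\max\psi)_+\to0$. Together with the lower bound, this is convergence in $L^1$.

Finally, fix $\eta'>0$. For small $\eta$, every $q$ at distance at least $\eta'$ from the maximizers has $\psi(q)+\lambda'\eta^2/2<\max\psi$. For such grid points, \eqref{eq:fp} shows that the posterior mass $\ZZ(\mathcal B_q)/\ZZ$ tends to $0$ in probability.
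\end{proof}

We use two facts about a single query. First, given $a$, the matrix $X$ has the law of $(I+\theta aa^\top)^{1/2}Z$. The singular values of $Z$ lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$~\cite{ds}. Hence
\begin{equation}\label{eq:G}
\|G/d-I\|\to0\quad\text{in every }L^r.
\end{equation}
Second, with $\kappa=1/(1+\theta\|a\|^2)\in[1-k\theta,1]$, Gaussian conditioning gives
\begin{equation}\label{eq:post}
g=\kappa\sqrt\theta\,X^\top a+\sqrt\kappa\,z,\qquad z\sim\NN(0,I_d)\text{ independent of }(X,a).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
By Lemma~\ref{lem:free} with $s=0$, the bounded variable $\ip{a,b}/k$ tends to $q_*$. Taking conditional expectations, so do $\ip{a,\bar a}/k$ and $\|\bar a\|^2/k$. By~\eqref{eq:post},
\[
\sqrt\theta\,\ip{u,g}=\kappa\sqrt\lambda\;\frac{a^\top G\bar a/(dk)}{\big(\bar a^\top G\bar a/(dk)\big)^{1/2}}+\sqrt{\kappa\theta}\,\ip{u,z}.
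\]
By~\eqref{eq:G}, the fraction tends to $\sqrt{q_*}$ in probability. Its absolute value is at most $\|G/d\|^{1/2}$. This proves the first claim.

Given $g$, the vectors $u,u'$ are independent, and each is invariant under rotations fixing $g$. Therefore
\begin{equation}\label{eq:dot}
\ip{u,u'}=\frac{\ip{u,g}\ip{u',g}}{\|g\|^2}+\xi,\qquad\E\xi^2\le\frac1{d-1}=o(\tau^2).
\end{equation}
Since $\zeta^2=\tau d$ and $d/\|g\|^2\to1$ in every $L^r$, the second claim follows from H\"older's inequality. For the BLUE vectors, replace $\bar a$ by $\E a$. Both $\ip{a,\E a}/k$ and $\|\E a\|^2/k$ tend to $q_0$.
\end{proof}

We need two more elementary estimates. Suppose the law of $x\in\RR^d$ is invariant under rotations fixing a unit vector $v$, and put $x_1=\ip{x,v}$. Then for every $t\in\RR$,
\begin{equation}\label{eq:iso}
W_2^2\big(\law(x),\NN(tv,I)\big)=O\Big(1+\E\Big[(x_1-t)^2+\frac{x_1^4}{\|x\|^2}+(\|x\|-\sqrt d)^2\Big]\Big).
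\end{equation}
To see this, write $x=x_1v+r\omega$, where $\omega$ is uniform on the unit sphere of $v^\perp$ and independent of $(x_1,r)$. Couple $x$ to $(t+\xi)v+\chi\omega$, with fresh $\xi\sim\NN(0,1)$ and $\chi^2\sim\chi^2_{d-1}$. Then use $0\le\|x\|-r\le x_1^2/\|x\|$ and $\E(\chi-\sqrt d)^2=O(1)$.

Next, let $P^\pi$ be the law of $Y$ when $g$ has law $\pi$. Coupling the two products and using joint convexity gives
\begin{equation}\label{eq:klw}
\KL(P^\pi\,\|\,P^{\pi'})\le\frac{k\theta}2\,W_2^2(\pi,\pi').
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By convexity of $W_2^2$, it suffices to prove the first claim with $G$ added to the conditioning.

\emph{The posterior covariance is spread out.} Fix $s>0$ and let $y\sim\NN(\sqrt s\,a,I)$ be an auxiliary field. Write
\[
\Cov(a\mid X)=C_1+C_2,\qquad C_1=\E[\Cov(a\mid X,y)\mid X],\qquad C_2=\Cov(\E[a\mid X,y]\mid X).
\]
The estimator $y/\sqrt s$ has error covariance $I/s$, so $C_1\preceq I/s$. Also $\tr C_2\le k$, and
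\[
\E\tr C_2=\E\|\E[a\mid X,y]\|^2-\E\|\bar a\|^2 .
\]
The first term on the right is $\E\ip{a,b}$ for a posterior sample $b$ given $(X,y)$. By Lemma~\ref{lem:free}, $\limsup\frac1k\E\tr C_2\le\eta(s)$, where $\eta(s)$ is the largest distance from $q_*$ to a maximizer in $F(\lambda,s)$. Regularity and compactness give $\eta(s)\to0$ as $s\to0$.

\emph{Removing $U$.} Apply Lemma~\ref{lem:couple} with $h=1$ and $W=\bar a^\top$. Then $(G,M)$ and $(G,u)$ determine each other. Let $\tilde g$ be given by~\eqref{eq:post} with $XO$ in place of $X$. Given $G$, the vector $a$ is independent of $(X,O)$. Hence $\law(\tilde g\mid U,G,u)=\law(g\mid G,u)$.

Put $\Delta=X(I-O)$, and note that $\Delta^\top\bar a=0$. Then
\begin{align*}
\theta\,\E\|g-\tilde g\|^2&\le\theta^2\,\E\|\Delta^\top a\|^2=\theta^2\,\E\tr\big(\Delta^\top(C_1+C_2)\Delta\big)\\
&\le\frac\lambda{kd}\,\E\Big[\|G\|\Big(\frac{\|I-O\|_F^2}s+4\tr C_2\Big)\Big]\le O\Big(\frac S{skd}\Big)+4\lambda\eta(s)+o(1).
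\end{align*}
Here $S=o(kd)$ is the length of $U$, and the last step uses Lemma~\ref{lem:couple} and~\eqref{eq:G}. Let $k\to\infty$ and then $s\to0$. This gives $\theta\,\E W_2^2(\law(g\mid U,G,u),\law(g\mid G,u))\to0$.

\emph{Comparison with a Gaussian.} Given $(G,u)$, the law of $g$ is invariant under rotations fixing $u$. Apply~\eqref{eq:iso} with $t=\zeta$, multiply by $\theta=s_*/\zeta^2$, and average. By Lemma~\ref{lem:overlap}, $\theta\,\E(\ip{u,g}-\zeta)^2\to0$. The next term is the mean of $\theta\ip{u,g}^2\cdot\ip{u,g}^2/\|g\|^2$. Its first factor is uniformly integrable, and its second is at most $1$ and tends to $0$ in probability. The remaining terms are $O(\theta)$. The triangle inequality proves the first claim.

Finally, $I(U;Y\mid u)\le\E\,\KL(P_{Y|U,u}\,\|\,P^{\NN(\zeta u,I)})$, which is $o(k)$ by~\eqref{eq:klw}.
\end{proof}

\subsection{Capacity results}
Say that encoders $(A,B)$ \emph{test at rate $C$} if for every $\eta>0$ there are events $T$, determined by $(A(X),B(Y))$, with $P(T)\to1$ and $Q(T)\le e^{-k(C-\eta)}$ for large $k$.

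\begin{lemma}\label{lem:spec}
Suppose $(A,B)$ test at rate $C\ge0$. Then every $R<C$ is achievable, and $I(A;B)\ge kC-o(k)$. If also $I(A;B)\le kC+o(k)$, then for $R>C$ every rule based on $(A,B)$ is correct with probability tending to $0$.
\end{lemma}

\begin{proof}
Output a candidate that passes $T$. The error probability is at most $P(T^c)+NQ(T)$. Data processing gives $I(A;B)\ge P(T)\log(1/Q(T))-\log2$.

For the converse, let $\iota$ be the log-likelihood ratio of $(A,B)$ under $P$ and $Q$. For each $t$ we have $P(\iota\le t)\le P(T^c)+e^tQ(T)$. Also $\E_P\iota_-\le\E_Pe^{-\iota}\le1$. Hence $\E_P(C-\iota/k)_+\to0$. Since $\E_P\iota\le kC+o(k)$, it follows that $\iota/k\to C$ in $L^1(P)$.

Let $\iota_j$ be the value of $\iota$ for candidate $j$, and let $\E_0$ refer to $N+1$ independent queries. A rule $\hat J$ is correct with probability
\[
\frac1N\sum_j\E_0\big[e^{\iota_j}\mathbf 1\{\hat J=j\}\big]\le P(\iota>t)+\frac{e^t}N .
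\]
Take $t=k(C+R)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each converse we may enlarge the encoders, since this can only help. We use the fact that independent uniform unit vectors $v,v'$ satisfy
\begin{equation}\label{eq:cap}
\E e^{t\ip{v,v'}}\le e^{t^2/(2d)},\qquad\Pr[\ip{v,v'}\ge r]\le e^{-dr^2/2}\quad(r\ge0).
\end{equation}

\emph{Cross-encoder.} By~\eqref{eq:pmi}, $I(X;Y)=k\Ccross+o(k)$. By Markov's inequality, thresholding the PMI tests at rate $\Ccross$. Apply Lemma~\ref{lem:spec}.

\emph{Fixed weights.} By Lemma~\ref{lem:overlap} and~\eqref{eq:cap}, thresholding the dot product of the BLUE vectors tests at rate $\Cfix$. Given $W,W'$, enlarge their row spaces to contain $\E a$ and make their rows orthonormal. Put $v=\theta\|Wa\|^2$ and $v'=\theta\|W'a'\|^2$. Given $(a,a')$, the $d$ pairs of columns of $(WX,W'Y)$ are independent and Gaussian. Each pair has one canonical correlation $\rho$ that can be nonzero, and $\rho^2/(1-\rho^2)=vv'/(1+v+v')\le vv'$. Since $a$ is independent of $(Y,a')$ and $a'$ is independent of $(X,a)$,
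\[
I(WX;W'Y)\le I(WX;W'Y\mid a,a')\le\frac d2\,\E v\,\E v' .
\]
As $\Cov(a)\preceq I$ and there are $o(k)$ rows, $\E v$ and $\E v'$ equal $\theta(kq_0+o(k))$. The bound is thus $k\Cfix+o(k)$, and Lemma~\ref{lem:spec} applies.

\emph{Poly-encoder.} Let $U$ be an $S$-bit function of $X$. Let $v$ be a unit vector determined by $u$, with $\|v-u\|\to0$ uniformly. Let $\gamma_v=\NN(\zeta v,I-vv^\top)$. Its $W_2$-distance from $\NN(\zeta u,I)$ is at most $1+\zeta\|v-u\|$. So Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:gamma}
\theta\,\E\,W_2^2(\law(g\mid U,u),\gamma_v)\to0.
\end{equation}
In an orthonormal basis that starts with $v$, a sample from $P^{\gamma_v}$ consists of one field of strength $s_*$ and $d-1$ columns. Let $\ZZ_v$ be the corresponding density~\eqref{eq:Z}, and let $\ZZ$ be the density of a single query. Define the likelihood score
\[
\Lambda(v,Y)=\log\frac{dP^{\gamma_v}}{dP_Y}(Y)=\log\ZZ_v(Y)-\log\ZZ(Y).
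\]
By~\eqref{eq:gamma}, and keeping $a'$ and $Z'$ the same, we can couple $Y$ to a matrix $\tilde Y$ of conditional law $P^{\gamma_v}$ so that $\E\|Y-\tilde Y\|_F^2=o(k)$. From~\eqref{eq:Z},
\[
|\log\ZZ_v(Y)-\log\ZZ_v(\tilde Y)|\le\big(\sqrt{s_*k}+k\theta\max(\|Y\|,\|\tilde Y\|)\big)\,\|Y-\tilde Y\|_F .
\]
The first factor is $O(\sqrt k)$ in $L^2$ by~\eqref{eq:G}, so the right side is $o(k)$ in $L^1$. Applying Lemma~\ref{lem:free} to $\ZZ_v(\tilde Y)$ and to $\ZZ(Y)$ gives $\Lambda(v,Y)/k\to\Cpoly$ in $L^1(P)$. Since $\E_Qe^\Lambda=1$, thresholding $\Lambda$ tests at rate $\Cpoly$.

The sphere has an $\eps$-net of size at most $(3/\eps)^d$, and $S/d\to\infty$. So we may take $v$ to be an $S$-bit rounding of $u$, which proves achievability. For the converse take $v=u$. By~\eqref{eq:klw} and~\eqref{eq:gamma},
\[
I(U,u;Y)=\E\,\KL(P_{Y|U,u}\,\|\,P^{\gamma_u})+\E\Lambda(u,Y)=k\Cpoly+o(k).
\]
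Apply Lemma~\ref{lem:spec} to $((U,u),Y)$.

\emph{Bi-encoder, achievability.} By Lemma~\ref{lem:overlap} and~\eqref{eq:cap}, the events $\{\ip{u,u'}\ge(1-\eta)\tau\}$ test at rate $d\tau^2/(2k)=\Cbi$. Round $u,u'$ to $\hat u,\hat u'$ using the net above, rotated by two independent Haar matrices. Given $(X,g)$, the law of $\hat u$ is invariant under rotations fixing $u$. So $\ip{\hat u,g}-\ip{\hat u,u}\ip{u,g}$ is $O(1)$ in $L^2$, and $\ip{\hat u,g}/\zeta\to1$ in probability. The argument for~\eqref{eq:dot} applies to $(\hat u,\hat u')$ under $P$, and~\eqref{eq:cap} applies under $Q$. Hence the rounded vectors test at the same rate, on average over the rotations. Letting $\eta\to0$ slowly and using Markov's inequality, we can fix rotations for which they do so.

\emph{Bi-encoder, converse.} Let $U,V$ be $S$-bit functions of $X,Y$. By the chain rule and Lemma~\ref{lem:key},
\[
I(U,u;V,u')\le I(u;u')+I(U;Y\mid u)+I(V;X\mid u')=I(u;u')+o(k).
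\]
By Lemma~\ref{lem:spec}, it remains to show that $I(u;u')\le k\Cbi+o(k)$.

Fix $\eps>0$ and let $w=\sqrt d\,u+\eps z$, with a fresh standard Gaussian $z$. Then $I(u;u')\le I(w;u')+I(u;Y\mid w)$. By~\eqref{eq:klw} and Lemma~\ref{lem:key} with constant $U$,
\[
I(u;Y\mid w)\le\E\,\KL\big(P_{Y|u}\,\|\,P^{\NN(\zeta w/\sqrt d,\,I)}\big)\le ks_*\eps^2+o(k).
\]
Put $t=\tau\sqrt d$ and $c=1+\eps^2$. Using $\NN(0,cI)$ as the reference law for $w$,
\[
I(w;u')\le\E\,\KL\big(\law(w\mid u')\,\|\,\NN(tu',cI)\big)+\frac{d\tau\,\E\ip{u,u'}-d\tau^2/2}{c}.
\]
The last term is at most $k\Cbi+o(k)$ by Lemma~\ref{lem:overlap}. In the first term both laws are convolutions with $\NN(0,\eps^2I)$. By joint convexity, that term is at most
\[
\frac1{2\eps^2}\,\E\,W_2^2\big(\law(\sqrt d\,u\mid u'),\NN(tu',I)\big)=\frac1{\eps^2}\,O\big(1+d\,\E(\ip{u,u'}-\tau)^2+d\,\E\ip{u,u'}^4\big),
\]
where we used~\eqref{eq:iso}. This is $o(k)$, because $\ip{u,u'}/\tau\to1$ in $L^2$, $|\ip{u,u'}|\le1$, $\tau\to0$ and $d\tau^2=O(k)$. Let $\eps\to0$.
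\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
1. If $\alpha\equiv1$, then $\Psi(s)=q_0s/2$ and all four formulas give $\lambda q_0^2/2$. Otherwise $\Psi$ is strictly convex, so $q_*=2\Psi'(s_*)>q_0$. Choosing $q=q_*$ in $F(\lambda,s_*)$ gives
\[
\Cpoly\ge\Psi(2s_*)-\Psi(s_*)>s_*\Psi'(s_*)=\Cbi .
\]
Let $q_1$ attain $F(\lambda,s_*)$, and choose $q=(q_1+q_*)/2$ in $F(2\lambda,0)$. Then
\[
2F(2\lambda,0)\ge2\Psi(\lambda q_1+s_*)-\tfrac\lambda4(q_1+q_*)^2\ge2F(\lambda,s_*)-\Cbi .
\]
Hence $\Ccross\ge2\Cpoly-\Cbi>\Cpoly$.

2 and 3. The ratio $\Psi(s)/s$ tends to $q_0/2$ as $s\to0$ and to $q_\infty/2$ as $s\to\infty$. So $F(\lambda,0)/\lambda$ tends to $q_0^2/4$ and to $q_\infty^2/4$, respectively. Also $q_*\ge2\Psi'(\lambda q_0)\to q_\infty$ as $\lambda\to\infty$.

4. We use the all-or-nothing transition for sparse priors~\cite{bmr}. Take $\phi\equiv1$ and a constant $\alpha\to0$, and put $\ell=\log(1/\alpha)$. Then
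\[
2\Psi'(s)=\alpha\,\E\,\sigma\big(s/2+\sqrt s\,z-\log\tfrac{1-\alpha}{\alpha}\big).
\]
By bounded convergence, $\Psi(c\ell)/(\alpha\ell)\to(c/2-1)_+$ uniformly for bounded $c\ge0$. Choose a regular $\lambda\sim3\ell/\alpha$ and write $q=\alpha x$ with $x\in[0,1]$. Divided by $\alpha\ell$, the objective in $F(\lambda,0)$ tends uniformly to $(3x/2-1)_+-3x^2/4$, whose only maximizer is $x=0$. So $q_*=o(\alpha)$, $F(\lambda,0)=o(\alpha\ell)$, and $\Cpoly\le\alpha s_*/2=o(\alpha\ell)$. On the other hand, $x=1$ gives $F(2\lambda,0)\ge(\frac12-o(1))\alpha\ell$. Hence $\Ccross\ge(1-o(1))\alpha\ell$.
\end{proof}

\subsection{Loss function}
\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The stated score lies in $\mathcal D_\Gamma$, because $\tau d\le\sqrt{\lambda kd}$. By~\eqref{eq:cap}, the second term of its loss is at most $N\E_Qe^\Phi\le1$. The first term is $\E_P\Phi_-+O(1)$, and $\Phi/k\to\Cbi-R$ in $L^1(P)$ by Lemma~\ref{lem:overlap}. This proves the upper bound.

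For the lower bound let $R>\Cbi$. We build a law $P'$ that has a small density relative to $Q$, and under which every score in $\mathcal D_\Gamma$ has nearly the same mean as on typical linked pairs.

\emph{Means under $P$.} Let $m=\E[g\mid X]$ and $m'=\E[g\mid Y]$. Given $a$, the query depends on $g$ only through a standard Gaussian vector whose correlation with $g$ is at most $\sqrt{k\theta}$. By Mehler's formula, the part of $\E[f(X)\mid g,a]$ of Hermite degree at least two in $g$ has norm at most $k\theta\,\E[\|f\|^2\mid a]^{1/2}$. Average over $a$, and recall that $X,Y$ are independent given $g$. Since $(k\theta)^2=\lambda k/d$, we get
\begin{equation}\label{eq:herm}
\E_P\ip{f,f'}=\ip{\E f,\E f'}+\ip{\E[f\otimes m],\E[f'\otimes m']}+O(k\Gamma/d).
\end{equation}

\emph{The law $P'$.} By~\eqref{eq:post}, $m=\sqrt\theta\,X^\top\E[\kappa a\mid G]$. So $\|m\|$ is a function of $G$, and $v=m/\|m\|$ is uniform and independent of $G$. By~\eqref{eq:G} and $\|\bar a\|^2/k\to q_*$, we have $\|m\|/\zeta\to1$ in probability. Fix $\eta>0$ and let $\mathcal E=\{\|m\|^2\le(1+\eta)\zeta^2\}$. Its probability $\pi$ tends to $1$.

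Draw $G,G'$ independently, each conditioned on $\mathcal E$. Draw $r$ uniformly from the interval of radius $d^{-1/2}$ around $\|m\|\|m'\|/d$. Draw a uniform pair of unit vectors $v,v'$ with $\ip{v,v'}=r$. Finally draw $X$ and $Y$ independently from their conditional laws given $(G,v)$ and $(G',v')$. This defines $P'$.

Here $|r|\le(1+\eta+o(1))\tau$. Under $Q$, the density of $\ip{v,v'}$ is $\Theta(\sqrt d)\,(1-r^2)^{(d-3)/2}$. Therefore, for large $k$,
\begin{equation}\label{eq:dens}
P'\le e^{kC'}Q,\qquad C'=(1+2\eta)^2\Cbi .
\end{equation}

\emph{Means under $P'$.} Expand $\E[f\mid G,v]$ and $\E[f'\mid G',v']$ in spherical harmonics. By the Funk--Hecke formula, given $(G,G',r)$, the inner product of their parts of degree $j$ is multiplied by the Gegenbauer polynomial
\[
c_j(r)=\E\big(r+\mathrm i\sqrt{1-r^2}\,\omega\big)^j,
\]
where $\omega$ is a coordinate of a uniform unit vector in $\RR^{d-1}$. Thus $c_0=1$ and $c_1=r$, while $|c_j(r)|\le r^2+1/(d-1)=O(k/d)$ for $j\ge2$. The parts of degree one have inner product $d\,\ip{\E[f\otimes v\mid G],\E[f'\otimes v'\mid G']}$, and $r$ has conditional mean $\|m\|\|m'\|/d$. It follows that $\pi^2\E_{P'}\ip{f,f'}$ is given by the right side of~\eqref{eq:herm} for $f\mathbf 1_{\mathcal E}$ and $f'\mathbf 1_{\mathcal E}$. Hence
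\[
\E_P\big[\ip{f,f'}\mathbf 1_{\mathcal E\times\mathcal E}\big]=\pi^2\,\E_{P'}\ip{f,f'}+O(k\Gamma/d).
\]
The same identity for $f=f'=1$ gives $P(\mathcal E\times\mathcal E)=\pi^2+O(k/d)$. Also $|\E_{P'}\ip{f,f'}|\le\Gamma/\pi$. Dividing, and using $\Gamma=o(d)$, we find that uniformly over $\Phi\in\mathcal D_\Gamma$,
\[
\E_P[\Phi\mid\mathcal E\times\mathcal E]=\bar\Phi+o(k),\qquad\text{where }\bar\Phi=\E_{P'}\Phi .
\]

\emph{The bound.} By~\eqref{eq:dens} and Jensen's inequality,
\[
\mathcal L(\Phi)\ge(1-o(1))\log\big(1+e^{-\bar\Phi-o(k)}\big)+e^{k(R-C')}\log\big(1+e^{\bar\Phi}\big).
\]
Take $\eta$ so small that $\delta=R-C'-\eta$ is positive. If $\bar\Phi\le-k\delta$, the first term is at least $k\delta-o(k)$. Otherwise the second term is at least $e^{k\eta}/2$, which is larger for large $k$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
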